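\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Biharmonic Schr\"odinger equation with memory]{A short proof of energy decay for a biharmonic Schr\"odinger equation with infinite memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the decay theorem of Capistrano-Filho, de Jesus and Gonzalez Martinez for the linear biharmonic Schr\"odinger equation on a bounded domain, with clamped boundary conditions and one of three infinite memory terms. As in their work, the memory density $g$ is positive and integrable, with $0\le -g'\le c_0g$. It satisfies either $g'\le-\alpha_0g$ or a convexity condition, the latter together with a weighted bound on the past history. The proof recovers the solution from the transport equation of the history variable and needs no multiplier estimate beyond the energy identity. It gives their $n$-th decay rate, which is $t^{-n}$ in the first case, for data in the domain of the $n$-th power of the generator. The power $2n$ or $2n+2$ was required before.
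\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setting}
Schr\"odinger equations containing a bi-Laplacian were used by Karpman \cite{Karpman} and by Karpman and Shagalov \cite{KS} to describe the influence of higher-order dispersion on solitons. This note concerns a linear equation of this kind which is damped only through its own past. Let $\Omega\subset\R^d$ be a bounded domain with smooth boundary $\Gamma$, let $\R_+=[0,\infty)$, and fix $j\in\{0,1,2\}$. The system is
\begin{equation}\label{sys}
\begin{cases}
\displaystyle i\partial_ty+\Delta y-\Delta^2y+i\int_0^\infty f(s)(-\Delta)^jy(t-s)\,ds=0&\text{in }\Omega\times(0,\infty),\\
y=0,\quad\nabla y=0&\text{on }\Gamma\times(0,\infty),\\
y(x,-t)=y_0(x,t)&\text{in }\Omega\times\R_+.
\end{cases}
\end{equation}

\begin{assumption}\label{A1}
The kernel $f\in C^2(\R_+)$ vanishes at infinity, and there is $c_0>0$ such that $g=-f'$ satisfies
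\begin{equation}\label{g}
g>0,\qquad 0\le-g'\le c_0g,\qquad\int_0^\infty g(s)\,ds<\infty.
\end{equation}
\end{assumption}

In the spirit of Dafermos \cite{Dafermos}, the past is recorded by $\eta(t,s)=\int_{t-s}^ty(\tau)\,d\tau$. Write $\|v\|_0$, $\|v\|_1$, $\|v\|_2$ for the $L^2(\Omega)$-norms of $v$, $\nabla v$, $\Delta v$. The energy of \eqref{sys} is
\begin{equation}\label{energy}
E(t)=\frac12\|y(t)\|_0^2+\frac12\int_0^\infty g(s)\|\eta(t,s)\|_j^2\,ds.
\end{equation}
Its derivative is $\frac12\int_0^\infty g'\|\eta\|_j^2\,ds$, in which the present state $y(t)$ does not appear. A proof of decay must therefore answer the following question.

\begin{problem}\label{P}
How does the dissipation control $y(t)$, and how many derivatives does this cost?
\end{problem}

\subsection{Historical background}
For fourth-order Schr\"odinger equations with instantaneous damping, exponential stabilization was obtained by Aksas and Rebiai \cite{AR} on bounded domains and by Capistrano-Filho and Cavalcante \cite{CC} on the circle.

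For abstract second-order equations with infinite memory, Guesmia \cite{G11} introduced a convexity condition which admits slowly decaying kernels. In \cite{G15} he obtained, for coupled systems, rates that improve with the regularity of the data. Cavalcanti, Domingos Cavalcanti, Guesmia and Sep\'ulveda \cite{CDGS} carried these methods over to the usual Schr\"odinger equation with infinite memory.

The decay theorem for \eqref{sys} is due to Capistrano-Filho, de Jesus and Gonzalez Martinez \cite[Theorem 1.4]{CJG}.\footnote{Results in \cite{Bomisso,CJG,CDGS} are numbered as in the arXiv versions.} Their proof, the only one we know of, follows the scheme of \cite{CDGS}. It answers Problem \ref{P} by multiplying the equation by $\overline y$ and then estimating $\im\int_\Omega\partial_ty\,\overline y\,dx$ through $\partial_t^2\eta$. Each step in the rate thus costs two time derivatives.

More recently, Bomisso \cite{Bomisso} proved two-sided decay estimates for systems of second order in time with weighted histories. That work assumes a multiplier estimate without loss of derivatives and does not treat \eqref{sys}.

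\subsection{Notations}
Let $H_0=L^2(\Omega)$, $H_1=H_0^1(\Omega)$ and $H_2=H_0^2(\Omega)$. These are complex Hilbert spaces for the norms $\|\cdot\|_l$, $l=0,1,2$, and we denote their inner products by $(\cdot,\cdot)_l$. By Poincar\'e's inequality, $H_2\hookrightarrow H_1\hookrightarrow H_0$. Since $j$ is fixed, we omit it from the remaining notation and set
\[
L=L^2(\R_+,g(s)\,ds;H_j),\qquad\HH=H_0\times L.
\]
For $U=(y,\eta)$ we have $E=\frac12\|U\|_\HH^2$. As in \cite{CJG}, system \eqref{sys} is understood as the Cauchy problem
\begin{equation}\label{ivp}
\partial_tU=\A U,\qquad U(0)=U_0=(y_0(0),\eta^0),\qquad\eta^0(s)=\int_0^sy_0(\tau)\,d\tau,
\end{equation}
where
\begin{equation}\label{op}
\A(y,\eta)=\Big(i\Delta y-i\Delta^2y-(-\Delta)^j\int_0^\infty g(s)\eta(s)\,ds,\ \ y-\partial_s\eta\Big)
\end{equation}
and
\[
D(\A)=\{(y,\eta)\in\HH:\ y\in H_2,\ \A(y,\eta)\in\HH,\ \eta|_{s=0}=0\}.
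\]
Derivatives are taken in the sense of distributions. Note that $\partial_s\eta\in L$ on $D(\A)$, because $g$ is integrable. The operator $\A$ generates a contraction semigroup (Theorem \ref{wp}), and the solution of \eqref{ivp} is $U(t)=e^{t\A}U_0$.

\subsection{Main result}
The rate depends on the behavior of $g$ at infinity.

\begin{assumption}\label{A2}
Either there is $\alpha_0>0$ such that
\begin{equation}\label{exp}
g'\le-\alpha_0g,
\end{equation}
or there is a strictly convex function $G\in C^1(\R_+)$, with $G(0)=G'(0)=0$, such that
\begin{equation}\label{conv}
\int_0^\infty\frac{s^2g(s)}{G^{-1}(-g'(s))}\,ds+\sup_{s\ge0}\frac{g(s)}{G^{-1}(-g'(s))}<\infty.
\end{equation}
\end{assumption}

Put $G_0(s)=s$ under \eqref{exp} and $G_0(s)=sG'(s)$ under \eqref{conv}. If both conditions hold, either choice is allowed. The function $G_0$ is an increasing bijection of $\R_+$, and so are
\begin{equation}\label{Gm}
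G_1=G_0^{-1},\qquad G_m(s)=G_1\big(sG_{m-1}(s)\big),\quad m\ge2.
\end{equation}

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $j\in\{0,1,2\}$, let $n\ge1$ be an integer, and let $U_0\in D(\A^n)$. If \eqref{exp} fails, suppose also that
\begin{equation}\label{hist}
\sup_{t\ge0}\int_t^\infty\frac{g(s)}{G^{-1}(-g'(s))}\Big\|\int_0^{s-t}\partial_\tau^ky_0(\tau)\,d\tau\Big\|_j^2ds<\infty,\qquad 0\le k\le n-1.
\end{equation}
Then there is a constant $C>0$, depending on the data, such that
\begin{equation}\label{decay}
E(t)\le C\,G_n\Big(\frac nt\Big),\qquad t>0.
\end{equation}
In particular, $E(t)\le\alpha\,G_n(\alpha/t)$ for all $t>0$, with $\alpha=\max\{C,n\}$.
\end{theorem}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 1.4]{CJG}. There the bound $\alpha G_n(\alpha/t)$ is stated for $U_0\in D(\A^{2n})$ if $j=0$ and for $U_0\in D(\A^{2n+2})$ if $j=1,2$. Condition \eqref{hist} is imposed there for $k\le n+1$, and $G$ is also required to be $C^2$ on $(0,\infty)$ with $G'\to\infty$.
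\end{remark}

\begin{remark}
The model cases are those of \cite{CJG,CDGS}.
\begin{itemize}
\item[i.] Under \eqref{exp} we have $G_n(s)=s^n$. Hence $E(t)=O(t^{-n})$ for every $U_0\in D(\A^n)$.
\item[ii.] If $g(s)=(1+s)^{-q}$ with $q>3$, then \eqref{conv} holds for $G(s)=s^p$ with $p>\frac{q+1}{q-3}$. If $U_0\in D(\A^n)$ and $\partial_\tau^ky_0$ is bounded in $H_j$ for each $k<n$, then \eqref{hist} holds too. In this case $E(t)=O(t^{-p_n})$, where $p_n=p^{-1}+\dots+p^{-n}$.
\end{itemize}
\end{remark}

\subsection{Novelty and structure of the work}
Two changes shorten the argument of \cite{CJG}.

The first is our answer to Problem \ref{P}, the identity
\[
y=2\int_0^1\big(\eta+(1-s)\partial_t\eta\big)\,ds.
\]
It costs one derivative, is the same for all $j$, and takes the place of \cite[Lemmas 2.2--2.6]{CJG}. Averaging the history equation in $s$ is a familiar device. It is applied to $\partial_ty$, with weight $g$, in \cite[Lemma 3.4]{CDGS} and \cite[Lemma 2.3]{CJG}; see also \cite[Proposition 2.5]{Bomisso}. Our observation is that applying it to $y$ itself makes the multiplier estimates unnecessary. With a compactly supported weight, it bounds $y$ by dissipation terms alone.

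The second is that convexity is applied only to the kernel, through one tangent line of $G$. This gives a linear version, with a free parameter, of Guesmia's lemma (see \cite{G11}, \cite[Lemma 3.5]{CDGS} and \cite[Lemma 2.8]{CJG}). No convex conjugate, solution-dependent weight or absorption argument is needed. A related splitting of the memory energy, in which the parameter is a cut-off in $s$, appears in \cite[Lemma 2.11]{Bomisso}.

The higher-order energies, the bound on $\eta$ along characteristics, the iteration over successive time intervals and the well-posedness argument are adapted from \cite{CJG,CDGS}. No result of those papers is used.

Section \ref{aux} contains three lemmas, and Section \ref{proof} deduces Theorem \ref{main} from the last of them. Appendix \ref{app} supplies the standard proof of well-posedness and of the energy identity.

\section{Auxiliary results}\label{aux}

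We work under the hypotheses of Theorem \ref{main}. Constants may depend on $n$, $j$, $\Omega$, $g$, $G$ and $U_0$, but not on $t$, $T$ or $\lambda$. For $0\le k\le n$, set
\begin{gather*}
(y^{(k)},\eta^{(k)})=\partial_t^kU=e^{t\A}\A^kU_0,\\
E_k=\frac12\|\partial_t^kU\|_\HH^2,\qquad Q_k=\frac12\int_0^\infty|g'|\,\|\eta^{(k)}\|_j^2\,ds.
\end{gather*}
Thus $E_0=E$. Theorem \ref{wp} and \eqref{g} give
\begin{equation}\label{diss}
E_k'=-Q_k,\qquad 0\le Q_k\le c_0E_k\le c_0E_k(0).
\end{equation}
For $k<n$ we have $\partial_t^kU(t)\in D(\A)$ for all $t\ge0$, so the second component of \eqref{op} gives
\begin{equation}\label{transport}
\eta^{(k+1)}+\partial_s\eta^{(k)}=y^{(k)},\qquad\eta^{(k)}(t,0)=0.
\end{equation}

We first estimate the present state.

\begin{lemma}\label{state}
For $0\le k<n$ and $t\ge0$,
\[
\|y^{(k)}\|_j^2\le C(Q_k+Q_{k+1}).
\]
Moreover, $y^{(k)}:\R_+\to H_j$ is bounded and continuous.
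\end{lemma}

\begin{proof}
Multiply \eqref{transport} by $2(1-s)$ and integrate by parts over $0<s<1$. Since $y^{(k)}$ does not depend on $s$,
\begin{equation}\label{key}
y^{(k)}=2\int_0^1\big(\eta^{(k)}+(1-s)\eta^{(k+1)}\big)\,ds.
\end{equation}
As $g>0$, each of \eqref{exp} and \eqref{conv} forces $g'<0$ on $\R_+$. Hence $\kappa=\min_{[0,1]}|g'|>0$, and the Cauchy--Schwarz inequality gives
\[
\|y^{(k)}\|_j^2\le8\int_0^1\big(\|\eta^{(k)}\|_j^2+\|\eta^{(k+1)}\|_j^2\big)\,ds\le\frac{16}{\kappa}(Q_k+Q_{k+1}).
\]
Boundedness follows from \eqref{diss}, and continuity from \eqref{key}.
\end{proof}

Next comes the memory part of the energy. Since $G_0(\lambda)/\lambda$ is non-decreasing,
\begin{equation}\label{one}
1\le G_0(1)\frac{\lambda}{G_0(\lambda)},\qquad0<\lambda\le1.
\end{equation}

\begin{lemma}\label{memory}
For $0\le k<n$, $t\ge0$ and $0<\lambda\le1$,
\[
\int_0^\infty g\,\|\eta^{(k)}\|_j^2\,ds\le C\lambda\Big(1+\frac{Q_k}{G_0(\lambda)}\Big).
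\]
\end{lemma}

\begin{proof}
Under \eqref{exp} the left side is at most $2Q_k/\alpha_0$, and \eqref{one} gives the claim.

Otherwise, put $r=G^{-1}(|g'|)$ and $w=g/r$. By convexity, $|g'|=G(r)\ge G'(\lambda)(r-\lambda)$, that is, $r\le\lambda+\lambda|g'|/G_0(\lambda)$. Multiplying by $w$, which is bounded by \eqref{conv}, we obtain
\[
g\le\lambda w+C\lambda\frac{|g'|}{G_0(\lambda)}.
\]
It therefore suffices to show that
\begin{equation}\label{weighted}
\sup_{t\ge0}\int_0^\infty w(s)\|\eta^{(k)}(t,s)\|_j^2\,ds<\infty.
\end{equation}

Since $\eta^{(k+1)}=\partial_t\eta^{(k)}$, integrating \eqref{transport} along characteristics gives
\[
\eta^{(k)}(t,s)=\int_{\max\{t-s,0\}}^ty^{(k)}(\tau)\,d\tau+\mathbf 1_{\{s>t\}}\,\eta^{(k)}(0,s-t).
\]
To identify the last term, differentiate \eqref{transport} in $s$, which gives $\partial_s\eta^{(k+1)}=-\partial_s^2\eta^{(k)}$. Starting from $\partial_s\eta^0=y_0$, induction yields $\partial_s\eta^{(k)}(0,\cdot)=(-1)^k\partial_s^ky_0$. For $k<n$ this function belongs to $L$, and $\eta^{(k)}(0,0)=0$. As $y^{(k)}$ is bounded in $H_j$ by Lemma \ref{state}, we conclude that
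\[
\|\eta^{(k)}(t,s)\|_j\le Cs+\mathbf 1_{\{s>t\}}\Big\|\int_0^{s-t}\partial_\tau^ky_0(\tau)\,d\tau\Big\|_j.
\]
Now \eqref{weighted} follows from \eqref{conv} and \eqref{hist}.
\end{proof}

Adding the two estimates and averaging in time gives the inequality to be iterated.

\begin{lemma}\label{step}
There is $K\ge\max\{1,E_0(0),\dots,E_n(0)\}$ such that
\begin{equation}\label{rec}
E_k(t+T)\le K\lambda\Big(1+\frac{E_k(t)+E_{k+1}(t)}{T\,G_0(\lambda)}\Big)
\end{equation}
for all $0\le k<n$, $t\ge0$, $T>0$ and $\lambda>0$.
\end{lemma}

\begin{proof}
For $\lambda>1$ the inequality holds because $E_k\le E_k(0)\le K$. For $\lambda\le1$, Lemmas \ref{state} and \ref{memory}, the embedding $H_j\hookrightarrow H_0$ and \eqref{one} give, with $K$ large enough,
\[
E_k\le K\lambda\Big(1+\frac{Q_k+Q_{k+1}}{G_0(\lambda)}\Big)\quad\text{on }\R_+.
\]
Average this over $[t,t+T]$. By \eqref{diss}, the mean of $E_k$ is at least $E_k(t+T)$, and the mean of $Q_k+Q_{k+1}$ is at most $(E_k(t)+E_{k+1}(t))/T$.
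\end{proof}

\section{Proof of Theorem \ref{main}}\label{proof}

Fix $t>0$ and put $T=t/n$. Let $\lambda_0=1$ and $\lambda_m=G_m(1/T)$ for $1\le m\le n$. Definition \eqref{Gm} says exactly that
\[
T\,G_0(\lambda_m)=\lambda_{m-1},\qquad1\le m\le n.
\]
Define
\[
a_m=\frac1{\lambda_m}\max_{0\le k\le n-m}E_k(mT),\qquad0\le m\le n.
\]
Then $a_0\le K$. Apply \eqref{rec} at time $(m-1)T$, with $\lambda=\lambda_m$, to each $k\le n-m$. This gives
\[
a_m\le K(1+2a_{m-1}),\qquad1\le m\le n.
\]
Since $K\ge1$, induction gives $a_m\le(3K)^{m+1}$. Hence
\[
E(t)=a_n\lambda_n\le(3K)^{n+1}G_n\Big(\frac nt\Big),
\]
which is \eqref{decay}. The last assertion of the theorem follows because $G_n$ is increasing.\qed

\appendix

\section{Well-posedness via semigroup theory}\label{app}

We use two classical facts about complex Hilbert spaces.
\begin{itemize}
\item \emph{Lumer--Phillips theorem} \cite[Chapter 1, Theorems 4.3 and 4.6]{Pazy}. If $\re\langle\A U,U\rangle\le0$ on $D(\A)$ and $I-\A$ is onto, then $D(\A)$ is dense and $\A$ generates a $C_0$-semigroup of contractions.
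\item \emph{Lax--Milgram theorem.} If a bounded sesquilinear form $b$ satisfies $|b(v,v)|\ge c\|v\|^2$ for some $c>0$, then every bounded antilinear functional equals $b(y,\cdot)$ for some $y$.
\end{itemize}

\begin{theorem}\label{wp}
Under Assumption \ref{A1}, the operator $\A$ generates a $C_0$-semigroup of contractions on $\HH$. For every $U_0\in\HH$, the energy of $U(t)=e^{t\A}U_0$ is of class $C^1$, and
\begin{equation}\label{id}
E'(t)=\frac12\int_0^\infty g'(s)\|\eta(t,s)\|_j^2\,ds.
\end{equation}
If $U_0\in D(\A^n)$, then $U\in C^n(\R_+;\HH)$ and $\partial_t^kU(t)=e^{t\A}\A^kU_0\in D(\A^{n-k})$ for $0\le k\le n$.
\end{theorem}

\begin{proof}
For $y\in H_2$ and $\eta\in L$, the first component $z\in H^{-2}(\Omega)$ of \eqref{op} acts on $v\in H_2$ by
\begin{equation}\label{weak}
\langle z,v\rangle=-i(y,v)_1-i(y,v)_2-\int_0^\infty g\,(\eta,v)_j\,ds.
\end{equation}

\emph{Dissipativity.} Let $U=(y,\eta)\in D(\A)$. By \eqref{g}, the function $g\|\eta\|_j^2$ belongs to $W^{1,1}(0,\infty)$. It vanishes at $s=0$, so its derivative has integral zero. Take $v=y$ in \eqref{weak}. The first two terms are purely imaginary, and the real part of the third cancels that of $\int_0^\infty g\,(y,\eta)_j\,ds$. Therefore
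\begin{equation}\label{dissip}
\re\langle\A U,U\rangle_\HH=-\re\int_0^\infty g\,(\partial_s\eta,\eta)_j\,ds=\frac12\int_0^\infty g'\|\eta\|_j^2\,ds\le0.
\end{equation}

\emph{Surjectivity of $I-\A$.} Given $(h,\zeta)\in\HH$, put $\rho(s)=\int_0^se^{\tau-s}\zeta(\tau)\,d\tau$. Since $g$ is non-increasing, $\sqrt g\,\|\rho\|_j$ is bounded by the convolution of $e^{-s}\in L^1(\R_+)$ with $\sqrt g\,\|\zeta\|_j\in L^2(\R_+)$. Thus $\rho\in L$. Let $\gamma=\int_0^\infty g(s)(1-e^{-s})\,ds$ and
\[
b(y,v)=(y,v)_0+\gamma(y,v)_j+i(y,v)_1+i(y,v)_2.
\]
This form is bounded on $H_2$, and $\im b(v,v)\ge\|v\|_2^2$. Hence there is $y\in H_2$ such that
\[
b(y,v)=(h,v)_0-\int_0^\infty g\,(\rho,v)_j\,ds\qquad\text{for all }v\in H_2.
\]
Set $\eta=(1-e^{-s})y+\rho\in L$. Then $\eta(0)=0$ and $y-\partial_s\eta=\eta-\zeta\in L$, while \eqref{weak} gives $z=y-h\in H_0$. So $(y,\eta)\in D(\A)$ and $(I-\A)(y,\eta)=(h,\zeta)$.

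\emph{Conclusion.} The Lumer--Phillips theorem provides the semigroup, and the statement about $D(\A^n)$ holds for every $C_0$-semigroup. For $U_0\in D(\A)$, identity \eqref{id} is \eqref{dissip}. By \eqref{g}, its right side is a bounded quadratic form in $U(t)\in\HH$. The time-integrated identity therefore extends by density to every $U_0\in\HH$. Its integrand is continuous in $t$, which proves \eqref{id}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} B. Aksas and S.-E. Rebiai, \emph{Uniform stabilization of the fourth order Schr\"odinger equation}, J. Math. Anal. Appl. \textbf{446} (2017), 1794--1813.

\bibitem{Bomisso} G. J.-M. Bomisso, \emph{Two-sided weighted-history transfer for abstract systems with infinite memory}, preprint (2026), arXiv:2611.31625.

\bibitem{CC} R. A. Capistrano-Filho and M. Cavalcante, \emph{Stabilization and control for the biharmonic Schr\"odinger equation}, Appl. Math. Optim. \textbf{84} (2021), 103--144.

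\bibitem{CJG} R. A. Capistrano-Filho, I. M. de Jesus and V. H. Gonzalez Martinez, \emph{Infinite memory effects on the stabilization of a biharmonic Schr\"odinger equation}, Electron. J. Qual. Theory Differ. Equ. (2023), No. 39, 1--23; arXiv:2301.10310.

\bibitem{CDGS} M. M. Cavalcanti, V. N. Domingos Cavalcanti, A. Guesmia and M. Sep\'ulveda, \emph{Well-posedness and stability for Schr\"odinger equations with infinite memory}, Appl. Math. Optim. \textbf{85} (2022), Article 20; arXiv:2102.00331.

\bibitem{Dafermos} C. M. Dafermos, \emph{Asymptotic stability in viscoelasticity}, Arch. Rational Mech. Anal. \textbf{37} (1970), 297--308.

\bibitem{G11} A. Guesmia, \emph{Asymptotic stability of abstract dissipative systems with infinite memory}, J. Math. Anal. Appl. \textbf{382} (2011), 748--760.

\bibitem{G15} A. Guesmia, \emph{Asymptotic behavior for coupled abstract evolution equations with one infinite memory}, Appl. Anal. \textbf{94} (2015), 184--217.

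\bibitem{Karpman} V. I. Karpman, \emph{Stabilization of soliton instabilities by higher-order dispersion: fourth-order nonlinear Schr\"odinger-type equations}, Phys. Rev. E \textbf{53} (1996), R1336--R1339.

\bibitem{KS} V. I. Karpman and A. G. Shagalov, \emph{Stability of solitons described by nonlinear Schr\"odinger-type equations with higher-order dispersion}, Phys. D \textbf{144} (2000), 194--210.

\bibitem{Pazy} A. Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}, Springer, New York, 1983.

\end{thebibliography}

\end{document}
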